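# Circuit Dimension and the Linear Symmetry Groups of Collective Dynamics in Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pezon, Schmutz and Gerstner proved that the collective dynamics of a large low-rank network inherit the symmetries of its circuit. Here, we determine what these symmetries require of the circuit in return. First, we consider neurons indexed by a $d$-dimensional manifold, with locally Lipschitz tuning and bounded transfer functions. Dynamics that commute with a compact orthogonal group $G$ must then commute with an explicit group $G^{[d]}\supseteq G$. Suppose that the transfer function is also non-decreasing and not point-symmetric about zero input. Then $G$ is the full linear symmetry group of some non-degenerate circuit of this kind if and only if $G=G^{[d]}$ and its orbits of dimension at most $d$ span the latent space. A variant covers centred sigmoids. Second, for every bounded, non-decreasing, non-constant transfer function, we show that each linear symmetry of non-degenerate dynamics comes from the circuit, after an explicit reduction. Finally, for the tanh sigmoid with bounded weights, we find the exact order of the cost of approximating, on the unit ball, dynamics built from finitely many orbits by circuits of too low a dimension.

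**Keywords:** recurrent neural networks, low-rank connectivity, neural field model, equivariance, identifiability

## Introduction

Symmetry enters the study of neural circuits in two ways.

The first concerns connectivity. In classical models of orientation tuning, head direction and grid cells, the neurons are placed on a ring or a torus, and the weights do not change when all neurons are displaced together [2–4].

The second concerns population activity. Recordings reveal rings and tori of activity states [5, 6], and low-rank networks describe such activity through a flow of a few latent variables [7]. A continuous symmetry of this flow carries each equilibrium to a whole orbit of equilibria.

Pezon, Schmutz and Gerstner [1] connected these two notions. In their framework, neurons have positions in a $d$-dimensional *similarity space* and generate $D$-dimensional *collective dynamics*. Their Theorem 1, which we call the *inheritance theorem*, concerns a transformation of the positions that commutes with the network dynamics and preserves the span of the tuning functions. It states that such a transformation induces a linear symmetry of the collective dynamics, and that both hypotheses hold if the connectivity and the neuronal density are preserved. Group-structured connectivity is also studied in [8]. The inheritance theorem places no constraint on $d$, and [1] shows that one-dimensional circuits can approximate arbitrary collective dynamics.

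Results in the opposite direction exist for finite feed-forward networks, where identifiability of the weights turns equivariance of the output into equivariance of the layers [9, 10]. Transformations that preserve the output of such networks have been catalogued [11, 12], and non-uniqueness has been studied for continuous populations [13, 14]. Uniqueness results for the mixing measure are known for the logistic function [15, 16] and the step function [17]. It is also known that imposing one group can force a larger one [18–20]. To our knowledge, these works do not determine which groups are compatible with a similarity space of given dimension.

We address three questions. (i) Which groups occur as the full linear symmetry group of the dynamics of a $d$-dimensional circuit? (ii) Is every linear symmetry of the dynamics inherited from the circuit? (iii) If $d$ is too small, what does it cost to reproduce symmetric dynamics approximately?

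The paper follows these questions in order. Our main result answers the first for non-degenerate dynamics, locally Lipschitz tuning, and every bounded, non-decreasing, non-constant transfer function other than a step at zero. Its necessary condition needs only boundedness of the transfer function. We then answer the second question for non-degenerate dynamics and the same transfer functions, now including the step. Lastly, for the tanh sigmoid and bounded weights, we give lower bounds for the third question, which are attained when the target consists of finitely many orbits.

## Results

### The dimension of the similarity space selects the symmetry groups

We use the model of [1]. Precise definitions are in the Methods, and the theorems are stated and proved in the Appendix. Neurons are distributed over a manifold $\mathcal M$ according to a probability measure $\rho$. The weight from $z'$ to $z$ is $W(z,z')=f(z)\cdot g(z')$, where $f(z)\in\mathbb R^D$ is the *tuning vector* and $g(z)\in\mathbb R^D$ is the *output vector*. With transfer function $\phi$ and constant input $I$, the latent variables obey

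$$\frac{d\kappa}{dt}=-\frac{\kappa}{\tau}+\mathcal D(\kappa),\qquad \mathcal D(\kappa)=I+\int_{\mathcal M}g(z)\,\phi\big(f(z)\cdot\kappa\big)\,\rho(dz).\tag{1}$$

We call $\mathcal D$ the *drive*, and write $\mathrm{Sym}(\mathcal D)$ for the group of invertible matrices that commute with it. The circuit is *non-degenerate* if no non-trivial linear combination of the components of $\mathcal D$ is constant. In that case $\mathrm{Sym}(\mathcal D)$ is compact, and it consists of orthogonal matrices in suitable coordinates. The circuit is *$d$-dimensional* if $\dim\mathcal M=d$ and $f$ is locally Lipschitz.

Let $G$ be a closed subgroup of $O(D)$. For $w\in\mathbb R^D$, let $G_w$ be its stabiliser, and let $\mathrm{Fix}(G_w)$ be the subspace of vectors fixed by $G_w$. We define

$$\begin{aligned}V_d&=\{w\in\mathbb R^D:\dim Gw\le d\},\\ G^{[d]}&=\{T\in O(D):\text{for each }w\in V_d,\ T\text{ agrees with some element of }G\text{ on }\mathrm{Fix}(G_w)\}.\end{aligned}\tag{2}$$

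Our main result (Theorem 1 in Appendix B) has three parts.

1. If the drive of a $d$-dimensional circuit commutes with $G$, then it commutes with $G^{[d]}$. This holds for arbitrary uniformly bounded transfer functions, which may differ across neurons.
2. Nothing more is forced. Let $\phi$ be bounded, non-decreasing and *asymmetric*, meaning that $\phi(x)+\phi(-x)$ is not almost everywhere constant. If $V_d$ spans $\mathbb R^D$, some non-degenerate $d$-dimensional circuit has symmetry group exactly $G^{[d]}$.
3. For such $\phi$, **$G$ is the symmetry group of a non-degenerate $d$-dimensional circuit if and only if $V_d$ spans $\mathbb R^D$ and $G=G^{[d]}$.**

For centred sigmoids such as $R(1+\tanh)/2$, the same statements hold with a group $G^{[d]}_\pm$ that accounts for sign changes (Eq.(5)).

The mechanism is that contributions of neurons with non-parallel tuning vectors cannot cancel, apart from constants. A $d$-dimensional family of tuning directions meets an orbit of higher dimension in a negligible set. If the drive is symmetric, the neurons tuned outside $V_d$ therefore contribute only a constant in total. The remaining neurons cannot distinguish $G$ from $G^{[d]}$.

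### Circuit dimension constrains the dynamics: examples

#### Hexagonal phase locking needs a two-dimensional circuit

A hexagonal pattern, as in models of grid cells, is described by three complex amplitudes whose wave vectors sum to zero. Translations shift their phases by angles satisfying $\alpha_1+\alpha_2+\alpha_3=0$. These shifts form a two-dimensional torus $G$ acting on $\mathbb C^3=\mathbb R^6$.

Here $G^{[2]}=G$, whereas $G^{[1]}$ contains all independent shifts of the three phases (Corollary 1). Consider a one-dimensional circuit with continuous bounded $\phi$ and translation-symmetric dynamics. Each equilibrium with three non-zero amplitudes then belongs to a three-dimensional torus of equilibria, so the circuit cannot restore the relative phase that sets the shape of the pattern. More generally, locking the sum of $n\ge3$ phases, while leaving all other phase shifts free, requires $d\ge n-1$.

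#### Non-commutative symmetries bound the dimension from below

For a non-degenerate $d$-dimensional circuit, each simple ideal of the Lie algebra of $\mathrm{Sym}(\mathcal D)$ has dimension at most $d(d+1)/2$ (Corollary 1). In particular, such a circuit with $d=1$ cannot have a non-trivial $SO(3)$ symmetry, whatever its rank $D$.

### Linear symmetries of the dynamics come from the reduced circuit

The inheritance theorem has no literal converse in general. Consider the ring model of [1] with a centred sigmoid. If we keep half of the ring and adjust the constant input, the drive is unchanged, by Eq.(4). Yet no transformation of the half ring induces a non-trivial rotation.

The half ring illustrates one of four operations that preserve the drive, possibly after a change of input:

- merging neurons with the same tuning vector;
- trading neuronal density against output strength;
- replacing $(f,g)$ by $(-f,-g)$ for part of the population, if $\phi$ is point-symmetric about zero input;
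- changing the length of $f$, if $\phi$ is a step at zero.

These operations bring each circuit to a normal form, the *reduced circuit*, without adding tuning vectors on new lines through the origin.

For bounded, non-decreasing, non-constant $\phi$, they account for all the ambiguity (Theorem 2 in Appendix C). Two circuits have the same drive exactly when they have the same reduced form. For non-degenerate dynamics, every linear symmetry is induced by a transformation of the reduced circuit that preserves its connectivity and its density. Theorem 2 also gives conditions under which the symmetry acts on $\mathcal M$ itself.

For instance, the ring and planar models of [1] have the same reduced circuit when $\phi$ is a step at zero. For every other transfer function in this class, their drives differ.

### The cost of dimensionality mismatch

These obstructions concern exact symmetry, so they are compatible with universal approximation. To quantify the gap, let $\phi=R(1+\tanh)/2$. Consider a symmetric target circuit made of finitely many orbits of dimension at most $k\ge1$, in which orbits of dimension $k$ survive the reduction. With bounded weights, reproducing its drive within $\varepsilon$ on the unit ball takes

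$$N(\varepsilon)\asymp\big(\log\tfrac1\varepsilon\big)^{k}$$

rate neurons. On a similarity space $[0,1]^d$ with $1\le d<k$, it takes a tuning map with Lipschitz constant

$$L_d(\varepsilon)\asymp\big(\log\tfrac1\varepsilon\big)^{k/d-1}.$$

This is Theorem 3 in Appendix D. For $d=1$, the exponent is the same as in the length bound for spherical design curves [21].

## Discussion

We asked what the symmetries of collective dynamics require of a circuit. Under the assumptions above, the first question is answered by the spanning condition and the closure of Eq.(2). The second has a positive answer once the circuit is reduced. The third is answered, for the tanh sigmoid, by a power of $\log(1/\varepsilon)$. This cost grows slowly, so detecting a dimension constraint from latent dynamics alone could require very precise measurements.

Several limitations remain. First, we classify linear symmetries, the kind produced by the inheritance theorem. Nonlinear maps, such as the flow itself, can also commute with the dynamics. Second, our hypothesis is a symmetry of the whole vector field. An attractor shaped like a ring is a weaker property, which heterogeneous networks can approximate [22]. Third, the similarity spaces that we construct may be disconnected. Finally, for the step at zero, we prove the necessary condition of Theorem 1 but do not classify the groups that occur.

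## Methods

### Field model and symmetries

**Network model.** A *circuit* consists of a second-countable smooth manifold $\mathcal M$, a Borel probability measure $\rho$, Borel maps $f,g\in L^2(\rho;\mathbb R^D)$, and an input $I\in\mathbb R^D$. Disconnected manifolds, finite sets and cubes are allowed. The neural field $u_t\in L^2(\rho)$ obeys $\partial_tu_t=-u_t/\tau+\mathcal D^{\rm field}u_t$, where

$$\mathcal D^{\rm field}u=f\cdot\Big(I+\int g\;\phi\circ u\;d\rho\Big).$$

Since $\mathcal D^{\rm field}(f\cdot\kappa)=f\cdot\mathcal D(\kappa)$, solutions of Eq.(1) give solutions $u_t=f\cdot\kappa(t)$ of the field equation. Identities between drives are understood for Lebesgue-almost every $\kappa$. They hold everywhere when $\phi$ is continuous.

**Symmetries.** We set $\mathrm{Sym}(\mathcal D)=\{T\in GL(D):\mathcal D\circ T=T\mathcal D\}$. A bijection $S$ of $\mathcal M$ *induces* $T$ if $f\circ S=T^\top f$. When the components of $f$ are linearly independent, $T$ is the matrix $T^{(S)}$ of [1]. For any invertible $T$, the substitution

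$$(f,g,I)\mapsto(T^{-\top}f,\ Tg,\ TI)\tag{3}$$

is a change of latent coordinates. It preserves $W$ and replaces $\mathcal D$ by $T\mathcal D\circ T^{-1}$.

**Transfer functions.** Unless stated otherwise, $\phi:\mathbb R\to\mathbb R_+$ is bounded, non-decreasing and non-constant. Let $\phi_o$ and $\phi_e$ be its odd and even parts. Exactly one of the following cases holds:

- $\phi$ is a *step*: it is constant on each of $(-\infty,0)$ and $(0,\infty)$;
- $\phi$ is *centred*: it is not a step, and $\phi_e$ is a.e. constant;
- $\phi$ is *asymmetric*: $\phi_e$ is not a.e. constant.

The two transfer functions used in [1] are a step and a centred function. Both become asymmetric when their threshold is moved away from zero.

### Reduction of a circuit

**Synaptic measure.** On $\mathbb R^D_*=\mathbb R^D\setminus\{0\}$, define the vector-valued measure $m(A)=\int_{f\in A}g\,d\rho$. By the Cauchy–Schwarz inequality, its variation satisfies $\int(1+|w|)\,|m|(dw)<\infty$. Its odd and even parts are $m_o(A)=\frac12(m(A)-m(-A))$ and $m_e=m-m_o$.

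The *reduced measure* $m^\flat$ is $m$ if $\phi$ is asymmetric, and $m_o$ if $\phi$ is centred. If $\phi$ is a step, it is the image of $m_o$ under $w\mapsto w/|w|$. The *reduced input* is

$$I^\flat=I+\phi(0)\int_{f=0}g\,d\rho+a\,m(\mathbb R^D_*),$$

where $a=0$ in the asymmetric case, and $a$ is the a.e. value of $\phi_e$ otherwise.

Write $\mathcal R\mu(\kappa)=\int\phi(w\cdot\kappa)\,\mu(dw)$. By Fubini's theorem, changing $\phi$ on a null set changes $\mathcal R\mu$ only on a null set. Separating odd and even parts thus gives, in all three cases,

$$\mathcal D=I^\flat+\mathcal Rm^\flat.\tag{4}$$

**Reduced circuit.** Suppose $m^\flat\ne0$, as holds for non-degenerate circuits. Let $\nu$ be the probability measure proportional to $(1+|w|)^{-1}|m^\flat|$, and let $\gamma=dm^\flat/d\nu$. The reduced circuit has positions $(w,v)\in\mathbb R^{2D}$, tuning vector $w$, output vector $v$ and input $I^\flat$. Its distribution $\rho^\flat$ is the law of $(w,\gamma(w))$ for $w\sim\nu$. Both vectors are square-integrable, since $|\gamma(w)|$ is proportional to $1+|w|$. Its synaptic measure is $m^\flat$, so its drive is $\mathcal D$.

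### Closure for centred transfer functions

With $\pm G=G\cup(-G)$, we set

$$G^{[d]}_\pm=\{T\in(\pm G)^{[d]}:T\text{ fixes }\mathrm{Fix}(G)\text{ pointwise}\}.\tag{5}$$

For given $d$, we write $\overline G=G^{[d]}$ if $\phi$ is asymmetric, and $\overline G=G^{[d]}_\pm$ if $\phi$ is centred. In both cases $G\subset\overline G$.

## Appendix

Note: $\mathbb P$ is the space of lines through the origin of $\mathbb R^D$, $[w]$ is the line through $w$, and $\mathscr H^s$ is Hausdorff measure. Integrals over compact groups use the Haar probability measure. Functions on $\mathbb P$ are also viewed as functions on $\mathbb R^D_*$.

### A What the collective dynamics reveal

The first lemma expresses the classical fact that the Fourier transform of a ridge function lives on a line, used for example in [23]. For $h\in C_c^\infty(\mathbb R^D_*)$, a bounded Borel function $\psi$, and $w\ne0$, put

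$$\check h(\kappa)=\int e^{i\xi\cdot\kappa}h(\xi)\,d\xi,\qquad Q(\psi,w,h)=\int\psi(w\cdot\kappa)\,\check h(\kappa)\,d\kappa.$$

**Lemma 1.** *(a) If $b$ is smooth on $\mathbb P$, then $Q(\psi,w,bh)=b([w])\,Q(\psi,w,h)$.*

*(b) $Q(\mathrm{sgn},w,h)=\frac i\pi(2\pi)^D\int_{\mathbb R}h(tw)\,dt/t$.*

*(c) A bounded measurable function $F$ is a.e. constant if and only if $\int F\check h=0$ for all $h$.*

*Proof.* The image of the measure $\check h(\kappa)d\kappa$ under $\kappa\mapsto w\cdot\kappa$ has Fourier transform $t\mapsto(2\pi)^Dh(tw)$. Replacing $h$ by $bh$ multiplies this transform, and hence the image measure, by $b([w])$. This gives (a).

The image measure has density $P'$, where $P(x)=(2\pi)^{D-1}\int e^{itx}h(tw)(it)^{-1}dt$ is a Schwartz function. Thus $Q(\mathrm{sgn},w,h)=-2P(0)$, which is (b).

The condition in (c) says that the Fourier transform of $F$ is supported at the origin. This means that $F$ is a polynomial, and a bounded polynomial is constant. □

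The next lemma extends the uniqueness results of [15–17] to all our transfer functions. It combines the Cramér–Wold device with the Mellin transform.

**Lemma 2.** *Let $\mu$ be a signed measure on $\mathbb R^D_*$ with $\int(1+|w|)\,|\mu|(dw)<\infty$. If $\phi$ is centred, assume that $\mu$ is odd. If $\phi$ is a step, assume that $\mu$ is odd and carried by the unit sphere. If $\mathcal R\mu$ is a.e. constant, then $\mu=0$.*

*Proof.* Suppose first that $\phi$ is a step. Then $\mathcal R\mu$ is a non-zero multiple of $\int\mathrm{sgn}(w\cdot\kappa)\mu(dw)$. Take $h(\xi)=\beta(\xi/|\xi|)\chi(|\xi|)$, with $\beta$ smooth and odd, and with $\chi\in C_c^\infty(0,\infty)$ non-negative and non-zero. Lemma 1(b,c) gives $\int\beta\,d\mu=0$. Since $\mu$ is odd, it vanishes.

Suppose now that $\phi$ is not a step. On $(0,\infty)$, the function $2\phi_o(x)=\phi(x)-\phi(-x)$ is a sum of two non-decreasing functions, not both constant. It is therefore not a.e. constant. Let $j=o$, or let $j\in\{o,e\}$ if $\phi$ is asymmetric. It suffices to prove $\mu_j=0$.

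Separating parities in $\kappa$ shows that $\int\phi_j(w\cdot\kappa)\mu_j(dw)$ is a.e. constant. By Fubini's theorem, almost every unit vector $u$ has two properties: this function is a.e. constant on the ray through $u$, and $|\mu_j|(u^\perp)=0$. Fix such a $u$, and let $\mu^u$ be the image of $\mu_j$ under $w\mapsto w\cdot u$. It has the parity of $\phi_j$ and no atom at zero. Hence

$$t\mapsto\int_{(0,\infty)}\phi_j(e^tx)\,\mu^u(dx)=(\psi*\lambda)(t)$$

is a.e. constant. Here $\psi(t)=\phi_j(e^t)$, and $\lambda$ is the image of $\mu^u|_{(0,\infty)}$ under $x\mapsto-\log x$.

The function $\psi$ has bounded variation and is not a.e. constant. Its derivative $\psi'$ is thus a non-zero finite measure, and $\psi'*\lambda=0$. The Fourier transform of $\psi'$ is continuous and not identically zero, so $\hat\lambda$ vanishes on an interval.

Now $\hat\lambda(\xi)=M(i\xi)$, where $M(\zeta)=\int_{(0,\infty)}x^\zeta\mu^u(dx)$. By the moment assumption, $M$ is holomorphic for $0<\mathrm{Re}\,\zeta<1$ and continuous on the closed strip. It vanishes on a boundary segment, so Schwarz reflection and the identity theorem give $M=0$. Thus $\lambda=0$, and $\mu^u=0$ by parity.

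Consequently $\hat\mu_j$ vanishes on almost every line through the origin. It is continuous, so $\mu_j=0$. □

For invertible $T$, write $T\bullet m=T\,(T^{-\top})_*m$. This is the synaptic measure of the circuit in Eq.(3).

**Lemma 3.** *(a) Two circuits with the same $\phi$ have the same drive if and only if they have the same pair $(I^\flat,m^\flat)$.*

*(b) Let $T$ be invertible, and orthogonal if $\phi$ is a step. Then $T\in\mathrm{Sym}(\mathcal D)$ if and only if $TI^\flat=I^\flat$ and $T\bullet m^\flat=m^\flat$.*

*(c) If a bounded drive is non-degenerate, then $\mathrm{Sym}(\mathcal D)$ is compact. It is contained in $O(D)$ after a change of latent coordinates.*

*Proof.* For (a), use Eq.(4) and apply Lemma 2 to each component of the difference of the reduced measures.

For (b), $T$ is a symmetry exactly when Eq.(3) preserves the drive. The transformed circuit has reduced pair $(TI^\flat,T\bullet m^\flat)$, so (a) applies.

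For (c), the essential range of $\mathcal D$ is compact, spans $\mathbb R^D$, and is preserved by each symmetry. The symmetries and their inverses are therefore uniformly bounded. They form a closed subgroup of $GL(D)$, because $T\mapsto T\mathcal D\circ T^{-1}$ is continuous into $L^1_{\rm loc}$. This group is thus compact, and averaging gives an inner product that it preserves. □

### B Symmetry groups in a given dimension

**Theorem 1.** *Let $G$ be a closed subgroup of $O(D)$, and let $d\ge0$ be an integer.*

1. *Consider a $d$-dimensional circuit, or more generally a circuit with $\mathscr H^{d+1}(f(\mathcal M))=0$. Its transfer function may be any bounded Borel function $\phi_z(x)$ of $(z,x)$. Suppose $G\subset\mathrm{Sym}(\mathcal D)$. Then $G^{[d]}\subset\mathrm{Sym}(\mathcal D)$. If the circuit is non-degenerate, $V_d$ spans $\mathbb R^D$. If all neurons share a centred $\phi$, then also $G^{[d]}_\pm\subset\mathrm{Sym}(\mathcal D)$.*
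2. *Let $\phi$ be bounded, non-decreasing, and asymmetric or centred. If $V_d$ spans $\mathbb R^D$, there is a non-degenerate circuit on a compact, possibly disconnected, $d$-dimensional manifold, with smooth $f$ and $g$, such that $\mathrm{Sym}(\mathcal D)=\overline G$. Each element of $\overline G$ is induced by a diffeomorphism that preserves $\rho$ and $W$.*
3. *For $\phi$ as in point 2, $G$ is the symmetry group of a non-degenerate $d$-dimensional circuit if and only if $V_d$ spans $\mathbb R^D$ and $G=\overline G$.*

**Phase shifts.** Let $\mathbb T^n$ act on $\mathbb C^n$ by shifting the phase of each coordinate. A closed subgroup $G\subset\mathbb T^n$ is determined by its lattice of relations $\Lambda=\{a\in\mathbb Z^n:e^{ia\cdot\alpha}=1\text{ for all }\alpha\in G\}$. The *rank* of a set $J\subset\{1,\dots,n\}$ is the dimension of the projection of $G$ on $\mathbb T^J$. Let $\Lambda_d$ be generated by the relations whose support has rank at most $d$.

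**Corollary 1.** *1. For a non-degenerate $d$-dimensional circuit with uniformly bounded transfer functions, each simple ideal of the Lie algebra of $\mathrm{Sym}(\mathcal D)$ has dimension at most $d(d+1)/2$.*

*2. For a closed subgroup $G\subset\mathbb T^n$ and $d\ge1$, the set $V_d$ spans $\mathbb C^n$, and $G^{[d]}$ is the subgroup of $\mathbb T^n$ with lattice of relations $\Lambda_d$.*

#### Proofs.

Call a pair $(w,v)$ *admissible* if $w\in V_d$ and $v\in\mathrm{Fix}(G_w)$. Then $G_v\supset G_w$, so $v\in V_d$. The group $O(D)$ acts diagonally on pairs. Let $K(w,v)$ be the closed subgroup of $O(D)$ that maps the orbit $G(w,v)$ onto itself.

**Lemma 4.** *$G^{[d]}$ is the intersection of the groups $K(w,v)$ over all admissible pairs. It preserves the $G$-invariant probability measure on each of the corresponding orbits.*

*Proof.* Let $T\in G^{[d]}$. Each point $(w',v')$ of an admissible orbit is admissible, and both $w'$ and $v'$ lie in $\mathrm{Fix}(G_{w'})$. So $T$ maps the orbit into itself. An isometry of a compact metric space into itself is onto.

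Conversely, let $T$ lie in the intersection, and let $w\in V_d$. Choose $H\in G$ with $Tw=Hw$. For $v\in\mathrm{Fix}(G_w)$, there is $H'\in G$ with $T(w,v)=H'(w,v)$. Then $H^{-1}H'\in G_w$, so $Tv=H'v=Hv$. Hence $T\in G^{[d]}$.

Finally, the invariant probability on an orbit is its normalised Riemannian volume, which isometries preserve. □

**Lemma 5.** *Under the assumptions of Theorem 1.1, the function $\kappa\mapsto\int_{f(z)\notin V_d}g(z)\phi_z(f(z)\cdot\kappa)\rho(dz)$ is a.e. constant.*

*Proof.* For $h\in C_c^\infty(\mathbb R^D_*)$, define a finite $\mathbb C^D$-valued measure on $\mathbb P$ by

$$\sigma_h(E)=\int_{f(z)\ne0,\ [f(z)]\in E}g(z)\,Q(\phi_z,f(z),h)\,\rho(dz).$$

By Lemma 1(a,c) and Fubini's theorem, every smooth $b$ on $\mathbb P$ satisfies

$$\int b\,d\sigma_h=\int\mathcal D(\kappa)\,(bh)^{\vee}(\kappa)\,d\kappa.$$

Thus $\sigma_h$ depends on the circuit only through its drive.

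The map $w\mapsto[w]$ is locally Lipschitz on $\mathbb R^D_*$. The lines $[f(z)]$ therefore lie in a Borel set $Z$ with $\mathscr H^{d+1}(Z)=0$, and $\sigma_h$ is carried by $Z$. For $H\in G$, the circuit $(Hf,Hg,HI)$ has the same drive. So $\sigma_h$ is also carried by $HZ$. Integrating over $H$ gives

$$0=\int_G|\sigma_h|(\mathbb P\setminus HZ)\,dH=\int_{\mathbb P}\mathrm{Haar}\{H:H^{-1}y\notin Z\}\;|\sigma_h|(dy).\tag{6}$$

Let $U=\{[w]:w\notin V_d\}$. This set is open, since the orbit dimension is lower semicontinuous. For $y=[w]\in U$, the map $Gw\to Gy$ is at most two-to-one, so $Gy$ has dimension $k\ge d+1$. Its invariant probability is a multiple of $\mathscr H^k$ and gives no mass to $Z$. The last integrand of Eq.(6) thus equals one on $U$.

Hence $\sigma_h(U)=0$ for every $h$, and Lemma 1(c) concludes the proof. □

#### Proof of Theorem 1.

**Point 1.** By Lemma 5, $\mathcal D$ is a constant plus the contribution of the neurons with $f(z)\in V_d$. Averaging the identity $\mathcal D=H\mathcal D\circ H^{-1}$ over $G$ gives

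$$\mathcal D(\kappa)=c+\int_{f(z)\in V_d}\Big[\int_GHg(z)\,\phi_z\big(Hf(z)\cdot\kappa\big)\,dH\Big]\rho(dz),\tag{7}$$

with $c\in\mathrm{Fix}(G)$. By right invariance of Haar measure, the bracket is unchanged if $g(z)$ is replaced by its average $\bar g(z)$ over $G_{f(z)}$. The pair $(f(z),\bar g(z))$ is admissible, and the bracket is the mean of $v\,\phi_z(w\cdot\kappa)$ over its orbit. By Lemma 4, the bracket commutes with $G^{[d]}$. Taking $w=0$ in Eq.(2) shows that $G^{[d]}$ fixes $c$. Hence $G^{[d]}\subset\mathrm{Sym}(\mathcal D)$.

The vectors $c$ and $H\bar g(z)$ belong to $V_d$. By Eq.(7), $\mathcal D$ takes its values in the span of $V_d$, which must be $\mathbb R^D$ if the circuit is non-degenerate.

If $\phi$ is centred, then $I^\flat\in\mathrm{Fix}(G)$ by Lemma 3(b). The function $\mathcal D-I^\flat$ is odd, so it commutes with $\pm G$. It is the drive of the same circuit with another input, and therefore commutes with $(\pm G)^{[d]}$. It follows that $\mathcal D$ commutes with $G^{[d]}_\pm$.

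**Point 2.** *Choice of orbits.* A strictly decreasing chain of closed subgroups of $O(D)$ is finite, since each step lowers the dimension or, at equal dimension, the number of components. By Lemma 4, finitely many admissible pairs $(w_j,v_j)$ therefore satisfy $\bigcap_jK(w_j,v_j)=G^{[d]}$. We add the pairs $(w,w)$, where $w$ runs through a basis of $\mathbb R^D$ contained in $V_d$, and call these the *basis pairs*.

The pair $(0,0)$ can be dropped. Moreover, $K(0,v)=K(v,v)$, and $K(aw,bv+cw)=K(w,v)$ for scalars $a,b>0$ and $c$. We can thus arrange that:

- the norms $|w_j|$ are positive and distinct;
- the numbers $(w_j\cdot v_j)/n_j$ are positive and distinct, where $n_j$ is the number of connected components of $Gw_j$;
- in each basis pair, $v_j$ is a positive multiple of $w_j$.

*The circuit.* The orbit $O_j=G(w_j,v_j)\cong G/G_{w_j}$ has dimension at most $d$. Let $\mathcal M$ be the disjoint union of the manifolds $O_j\times\mathbb T^{d-\dim O_j}$, each with its uniform measure and with equal total masses. Let $f$ and $g$ be the coordinates $w$ and $v$.

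The synaptic measure is $m=v(\cdot)\,\omega$. Here $\omega$ is the average of the invariant probabilities on the disjoint orbits $Gw_j$, and $v(Hw_j)=Hv_j$ is a well-defined continuous function on their union.

Let $T\in G^{[d]}$. By Lemma 4, the action of $T^{-1}$ on the factors $O_j$ is a diffeomorphism of $\mathcal M$ that preserves $\rho$ and $W$. It induces $T$, and $T\bullet m=m$.

*No other matrix preserves $m$.* Let $T\in GL(D)$ satisfy $T\bullet m=m$, and put $A=T^{-\top}$. Since $Aw\cdot Tv=w\cdot v$, the scalar measure $q(dw)=w\cdot m(dw)$ satisfies $A_*q=q$.

On $Gw_j$, we have $q=(w_j\cdot v_j)\,\omega$. So $q$ is positive, with support $\bigcup_jGw_j$. The map $A$ permutes the connected components of this support and preserves their masses. These masses are proportional to the distinct numbers $(w_j\cdot v_j)/n_j$. Hence $A$ preserves each $Gw_j$, and $A_*\omega=\omega$.

The identity $T\bullet m=m$ now reads $Tv(w)=v(Aw)$. It holds $\omega$-a.e., and thus on the whole support by continuity. So $(w,v)\mapsto(Aw,Tv)$ maps each $O_j$ onto itself. For the basis pairs this gives $Tw_j=Aw_j$, whence $T=T^{-\top}$. Therefore $T$ is orthogonal, and $T\in\bigcap_jK(w_j,v_j)=G^{[d]}$.

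*Conclusion.* If $\phi$ is asymmetric, take $I=0$. Then $(I^\flat,m^\flat)=(0,m)$, and Lemma 3(b) gives $\mathrm{Sym}(\mathcal D)=G^{[d]}$.

If $\phi$ is centred, apply the construction to $\pm G$, which has the same set $V_d$. Then $m$ is odd, so $(I^\flat,m^\flat)=(I,m)$ and

$$\mathrm{Sym}(\mathcal D)=\{T\in(\pm G)^{[d]}:TI=I\}.$$

If $\mathrm{Fix}(G)=\{0\}$, take $I=0$. Otherwise take a non-zero $I\in\mathrm{Fix}(G)$. Its stabiliser in $\pm G$ is $G$, so each $T\in(\pm G)^{[d]}$ acts on $\mathrm{Fix}(G)$ as plus or minus the identity. In both cases $\mathrm{Sym}(\mathcal D)=G^{[d]}_\pm$.

Lastly, if $p\cdot\mathcal D$ is constant for some $p\in\mathbb R^D$, Lemma 2 gives $p\cdot m=0$. Then $p$ is orthogonal to every $v_j$, so $p=0$. The circuit is thus non-degenerate.

**Point 3.** If $\mathrm{Sym}(\mathcal D)=G$, point 1 shows that $V_d$ spans $\mathbb R^D$ and that $G\subset\overline G\subset G$. The converse is point 2. □

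#### Proof of Corollary 1.

**Point 1.** By Lemma 3(c), we may assume $G=\mathrm{Sym}(\mathcal D)\subset O(D)$. Let $\mathfrak h$ be a simple ideal of its Lie algebra. Since $V_d$ spans $\mathbb R^D$, the corresponding connected subgroup moves some $w\in V_d$. Its orbit through $w$ is a connected Riemannian manifold of dimension $e\le d$. The action maps $\mathfrak h$ to the Killing fields of this orbit. This map is non-zero, hence injective by simplicity. The Killing fields of a connected $e$-dimensional Riemannian manifold form a space of dimension at most $e(e+1)/2$ [24].

**Point 2.** If $w$ has support $J$, then $\dim Gw$ is the rank of $J$. Moreover, $\mathrm{Fix}(G_w)=\mathbb C^{J'}$, where $J'\supset J$ consists of the coordinates on which $G_w$ acts trivially. The projections of $G$ on $\mathbb T^J$ and $\mathbb T^{J'}$ have the same kernel, so the two sets have equal rank.

Thus $T\in G^{[d]}$ exactly when it agrees with an element of $G$ on $\mathbb C^J$ for each $J$ of rank at most $d$. Singletons have rank at most one, so $V_d$ spans $\mathbb C^n$ and $G^{[d]}\subset\mathbb T^n$. The projection of $G$ on $\mathbb T^J$ has lattice of relations $\Lambda\cap\mathbb Z^J$, which gives the claim. □

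**Regularity of the tuning.** The hypothesis of Theorem 1.1 also holds if $\dim\mathcal M=d$ and $f$ is locally Hölder with exponent above $d/(d+1)$. For $d=1$, this threshold is sharp. Indeed, for asymmetric $\phi$, the two-dimensional circuit constructed for the hexagonal group lives on a finite union of two-dimensional tori. Parameterise each by Hilbert's curve, which is $\frac12$-Hölder and measure-preserving. This gives a circuit on a union of intervals with the same drive, whose symmetry group is $G\ne G^{[1]}$.

### C Lifting symmetries to the circuit

By a *field symmetry* we mean a homeomorphism $S$ of $\mathcal M$ such that $u\mapsto u\circ S$ is a well-defined operator on $L^2(\rho)$ that commutes with $\mathcal D^{\rm field}$.

**Theorem 2.** *Let $\phi$ be bounded, non-decreasing and non-constant. Consider a non-degenerate circuit, in latent coordinates where $\mathrm{Sym}(\mathcal D)\subset O(D)$.*

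1. *Another circuit with the same $\phi$ has the same drive if and only if it has the same reduced circuit.*
2. *An orthogonal matrix $T$ belongs to $\mathrm{Sym}(\mathcal D)$ if and only if it fixes $I^\flat$ and the map $S_T(w,v)=(T^\top w,T^\top v)$ preserves $\rho^\flat$. This map preserves the kernel of the reduced circuit and induces $T$.*
3. *Assume that $\mathcal M$ is compact, $\rho$ has full support, $f$ and $g$ are continuous and nowhere zero, and $f$ is injective with linearly independent components. Assume also $m^\flat=m$, which is automatic for asymmetric $\phi$. Then $S\mapsto T^{(S)}$ is a bijection from the field symmetries of the original circuit onto $\mathrm{Sym}(\mathcal D)$.*

#### Proof of Theorem 2.

**Point 1.** The reduced circuit and the pair $(I^\flat,m^\flat)$ determine each other, so this is Lemma 3(a).

**Point 2.** Suppose $T\bullet m^\flat=m^\flat$. Since $T$ is orthogonal, it preserves $|m^\flat|$ and $\nu$, and $\gamma(Tw)=T\gamma(w)$ for $\nu$-a.e. $w$. Hence $S_T$ preserves $\rho^\flat$. Conversely, invariance of $\rho^\flat$ implies $T\bullet m^\flat=m^\flat$, because $m^\flat$ is the synaptic measure of the reduced circuit. Lemma 3(b) gives the equivalence. The last assertion follows from the definitions and from $T^\top w\cdot T^\top v'=w\cdot v'$.

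**Point 3.** Let $S$ be a field symmetry, and let $\mathcal F$ be the span of the components of $f$. By non-degeneracy, the range of $\mathcal D^{\rm field}$ spans $\mathcal F$. Composition with $S$ maps this range into itself, and therefore preserves $\mathcal F$. The second hypothesis of the inheritance theorem is thus automatic.

By continuity and full support, $f\circ S=T^\top f$ everywhere, for a unique matrix $T$. It is invertible, because $T^\top$ maps the spanning set $f(\mathcal M)$ onto itself. Applying the commutation relation to $u=f\cdot\kappa$ gives $T\in\mathrm{Sym}(\mathcal D)$. Since $f$ is injective, $T$ determines $S$.

Conversely, let $T\in\mathrm{Sym}(\mathcal D)$. The assumptions give $I^\flat=I$. By Lemma 3(b), $TI=I$ and $(T^\top)_*m=Tm$. Since $f$ is injective, $|m|=f_*(|g|\rho)$, which has support $f(\mathcal M)$. So $T^\top$ preserves $f(\mathcal M)$, and $S=f^{-1}\circ T^\top\circ f$ is a homeomorphism with $S_*(g\rho)=Tg\rho$.

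Taking variations shows that $S$ preserves $|g|\rho$. As $|g|$ is bounded above and away from zero, composition with $S$ acts on $L^2(\rho)$. Finally,

$$\mathcal D^{\rm field}(u\circ S)=f\cdot T\Big(I+\int g\;\phi\circ u\;d\rho\Big)=(\mathcal D^{\rm field}u)\circ S.\qquad\square$$

### D Approximation by circuits of lower dimension

Let $\phi=R(1+\tanh)/2$ with $R>0$. Fix a target circuit with $|f_0|,|g_0|\le B$, drive $\mathcal D_0$ and reduced measure $m_0^\flat$. An *$\varepsilon$-approximation* is a circuit with

$$|f|\le B,\qquad\int|g|\,d\rho\le B,\qquad\sup_{|\kappa|\le1}|\mathcal D(\kappa)-\mathcal D_0(\kappa)|\le\varepsilon.$$

Let $N(\varepsilon)$ be the least number of points of $\mathcal M$ in such a circuit. Let $L_d(\varepsilon)$ be the infimum of the Lipschitz constant of $f$ over such circuits with $\mathcal M=[0,1]^d$ and arbitrary $\rho$. Write $\ell=\log(1/\varepsilon)$.

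**Theorem 3.** *Let $G\subset\mathrm{Sym}(\mathcal D_0)$ be a closed subgroup of $O(D)$. Let $k\ge1$ be such that $|m_0^\flat|$ gives positive mass to $\{w:\dim Gw\ge k\}$.*

1. *There is $c>0$ such that, for all small $\varepsilon$, $N(\varepsilon)\ge c\,\ell^k$, and $L_d(\varepsilon)\ge c\,\ell^{k/d-1}$ for $1\le d<k$.*
2. *If $(f_0,g_0)$ takes its values in finitely many $G$-orbits of dimension at most $k$, both bounds are attained up to constant factors.*

#### Proof of Theorem 3.

Below, $c$ and $C$ denote positive constants that depend neither on $\varepsilon$ nor on the approximating circuit.

**Point 1.** *Low frequencies.* Take an $\varepsilon$-approximation, and put $\mu=m^\flat-m_0^\flat$. This measure is odd, has total variation at most $2B$, and is supported in $\{|w|\le B\}$.

Let $r=\min(1,1/B)$. For a unit vector $u$, the function $F(s)=\int\tanh(s\,w\cdot u)\mu(dw)$ is holomorphic and bounded by $C$ on $|s|\le r$. Taking the odd part of $\mathcal D-\mathcal D_0$ gives $|F|\le2\varepsilon/R$ on $[-r,r]$. The two-constants theorem, applied to each half-disc, gives an absolute constant $\theta>0$ with $|F|\le C\varepsilon^\theta$ on $|s|\le r/2$.

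The expansion $\tanh x=\sum_{l\ge0}2x/(x^2+\pi^2(l+\frac12)^2)$ shows that the Taylor coefficient of odd order $j$ has modulus at least $2(2/\pi)^{j+1}$. Cauchy's estimates then give

$$\Big|\int(w\cdot u)^j\mu(dw)\Big|\le C\varepsilon^\theta(\pi/r)^j$$

for odd $j$. The even moments vanish. Summing the exponential series yields $|\hat\mu(\xi)|\le C\varepsilon^\theta e^{\pi|\xi|/r}$. In particular, $|\hat\mu(\xi)|\le C\varepsilon^{\theta/2}$ for $|\xi|\le\Omega:=\theta r\ell/(2\pi)$.

*Lipschitz test functions.* The set $\{\dim Gw\ge k\}$ is open and invariant. By assumption, it contains a compact invariant set $K$ supporting a Lipschitz vector field $\beta$ with $|\beta|\le1$ and $b_0:=\int\beta\cdot dm_0^\flat>0$.

Fix a Schwartz function $\eta$ of integral one whose Fourier transform is supported in the unit ball. Let $h$ be any Lipschitz vector field supported in $K$ with $|h|\le1$. Convolving $h$ with $\Omega^D\eta(\Omega\,\cdot)$ changes it uniformly by at most $C\,\mathrm{Lip}(h)/\Omega$. The convolved function has frequencies only in $|\xi|\le\Omega$. Hence

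$$\Big|\int h\cdot d\mu\Big|\le C\,\frac{\mathrm{Lip}(h)}{\ell}+C\ell^D\varepsilon^{\theta/2}.\tag{8}$$

Let $X=f(\mathcal M)\cup(-f(\mathcal M))$ and $\delta=A/\ell$, and take $h=\beta\,\min(1,\mathrm{dist}(\cdot,X)/\delta)$. Then $\int h\cdot dm^\flat=0$ and $\mathrm{Lip}(h)\le\mathrm{Lip}(\beta)+\ell/A$. For a large fixed $A$ and small $\varepsilon$, Eq.(8) gives $|\int h\cdot dm_0^\flat|\le b_0/2$. Now $|\beta-h|\le1$, and $h=\beta$ outside the $\delta$-neighbourhood $X_\delta$ of $X$. Therefore

$$|m_0^\flat|(K\cap X_\delta)\ge b_0/2.\tag{9}$$

*Covering.* For $w\in K$, the map $H\mapsto Hw$ has rank at least $k$. Near each point of $G\times K$, some $k$ coordinates of $Hw$ can thus be completed to a chart in $H$, depending smoothly on $w$. By compactness, $\mathrm{Haar}\{H:Hw\in E\}\le Cs^k$ for every $w\in K$ and every ball $E$ of radius $s$. The measure $|m_0^\flat|$ is $G$-invariant by Lemma 3(b), so averaging gives $|m_0^\flat|(K\cap E)\le Cs^k$.

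If $n$ balls of radius $1/\ell$ cover $f(\mathcal M)$, then $2n$ balls of radius $(A+1)/\ell$ cover $X_\delta$. By Eq.(9), $n\ge c\,\ell^k$. For $N$ neurons we can take $n=N$. For an $L$-Lipschitz map on $[0,1]^d$ we can take $n\le(\sqrt d\,L\ell+1)^d$. Both lower bounds follow.

**Point 2.** *Finitely many neurons.* Let $Y\subset\mathbb R^{2D}$ be the union of the orbits. Invariant polynomials separate the orbits of a compact linear group, so $Y$ is a real algebraic set. Its algebraic dimension equals its geometric dimension [25], which is at most $k$. By the growth of the Hilbert function, the polynomials of degree at most $p+1$ restrict on $Y$ to a space of dimension $O(p^k)$.

Tchakaloff's theorem [26] then gives a probability measure on $N=O(p^k)$ points of $Y$ that integrates these polynomials exactly as the law of $(f_0,g_0)$ does. Use these points as neurons, with the input of the target.

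Since $\phi$ is analytic near $[-B,B]$, Bernstein's theorem gives a polynomial $P$ of degree $p$ with $|P-\phi|\le Ce^{-cp}$ on this interval. The function $(w,v)\mapsto vP(w\cdot\kappa)$ is integrated exactly, so the error on the unit ball is at most $Ce^{-cp}$. Taking $p$ of order $\ell$ gives an $\varepsilon$-approximation with $N=O(\ell^k)$.

*Placing the neurons in a cube.* We use a nested packing, in the spirit of [27]. The projection of $Y$ on the tuning coordinate is covered by finitely many Lipschitz images of $[0,1]^k$. By concatenating Peano curves and segments, it lies on a $1/k$-Hölder curve $\Gamma:[0,1]\to\mathbb R^D$.

Choose one parameter value for each of the $N$ neurons, add the values $0,1/N,\dots,1$, and sort the list, with repetitions, as $t_0\le\dots\le t_{2N}$. Consecutive gaps are at most $1/N$, so

$$|\Gamma(t_i)-\Gamma(t_j)|\le C\big(|i-j|/N\big)^{1/k}.$$

Let $q$ be the least integer with $2^{dq}>2N$. Write $i$ in base $2^d$, and identify its digits with vectors $e_0(i),\dots,e_{q-1}(i)\in\{0,1\}^d$. Define

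$$s_0=0,\qquad s_{l+1}=2s_l+2^{d(l+1)/k},\qquad x_i=\sum_{l<q}(s_{l+1}-s_l)\,e_l(i)\in[0,s_q]^d.$$

Since $d<k$, we have $s_q=2^q\sum_{l=1}^q2^{l(d/k-1)}=O(N^{1/d})$. If $l$ is the highest digit at which $i$ and $j$ differ, then

$$|x_i-x_j|\ge s_{l+1}-2s_l=2^{d(l+1)/k}\ge|i-j|^{1/k}.$$

The map $x_i/s_q\mapsto\Gamma(t_i)$ therefore has Lipschitz constant $O(N^{1/d-1/k})=O(\ell^{k/d-1})$.

To obtain $f$, extend this map to $[0,1]^d$ by Kirszbraun's theorem and project onto the ball of radius $B$. Neither step increases the Lipschitz constant or changes the tuning vectors of the $N$ neurons. Place the mass of each neuron at its point $x_i/s_q$, and let $g$ be any continuous interpolation of the output vectors. This circuit has the same drive as the finite one, which proves $L_d(\varepsilon)=O(\ell^{k/d-1})$. □
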